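\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[a4paper,top=2.5cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs,array}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{maintheorem}{Main Theorem}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newenvironment{named}[1]
 {\par\medskip\noindent\textbf{#1.}\ \itshape\ignorespaces}{\par\medskip}

\title{Sequential Elimination in Coalitional Games:\\ A Telescoping Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A group in a finite coalitional game can be assessed by removing its members in turn and adding up the payoffs they hold when they leave.
K\k{e}pczy\'nski and Skibski proved that the total is independent of the order for every semivalue satisfying Null Player Out.
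They characterized sequential extensions by Potential and by Balanced Contributions, and the extension of the Shapley value, the Union Shapley value, by either axiom together with Singleton-Efficiency.

We give a simpler, self-contained proof of these results.
An eliminated player is kept in the game as a null player, so all payoffs are computed with the same weights and their sum telescopes.
This yields order independence and the closed formula for the extension in one step, without dividends, binomial identities or exchanges of players.
We also give short proofs of the same authors' characterizations of group semivalues and synergy semivalues.
\end{abstract}

\section{Introduction}

Solution concepts for coalitional games score single players, but one often wants to know what a whole group is worth.
Adding the members' scores disregards how they depend on each other, and merging them into one player changes the game.
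K\k{e}pczy\'nski and Skibski~\cite{KS} study a third rule, \emph{sequential elimination}: score one member, remove that member, score the next one in the remaining game, and so on.
The rule defines a group value only if the total does not depend on the order.
The question of this paper is how directly this independence can be proved.

The obstacle is that each removal changes the set of players, and with it the weights in the formula for the score.
The following example shows how to avoid it.

\begin{example}\label{ex:glove}
Player $1$ owns a left glove, players $2$ and $3$ own a right glove each, and a coalition is worth $1$ if it holds a pair.
Let us eliminate $\{1,2\}$ using the Shapley value.
Starting with player $1$ gives $\frac23+0$, and starting with player $2$ gives $\frac16+\frac12$.

Now let the eliminated players stay, but take away their gloves.
The payoffs of the others are the same as after a removal, and every game in the process has three players.
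Score each game $w$ by $F(w)=\sum_T\beta(|T|)w(T)$, using the three-player Shapley weights $\beta(1)=\beta(3)=\frac13$ and $\beta(2)=\frac16$.
Along the two orders, $F$ takes the values
\[
\tfrac23\to0\to0\qquad\text{and}\qquad\tfrac23\to\tfrac12\to0 .
\]
The payoffs are the successive drops of $F$, so their sum depends only on the first and the last game.
\hfill$\lrcorner$
\end{example}

The same calculation proves order independence in general.
We use it to reprove the main result of~\cite{KS}, which appears there as Propositions~1, 2 and~6 and Theorems~3 and~4.
A semivalue is called \emph{consistent} if it satisfies Null Player Out; the other terms are defined in Sections~\ref{sec:prelim} and~\ref{sec:seq}.

\begin{maintheorem}[K\k{e}pczy\'nski and Skibski]
On the class of all finite coalitional games:
\begin{itemize}
\item[(a)] every consistent semivalue has a unique sequential extension;
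\item[(b)] for an arbitrary group value, being a sequential extension, satisfying Balanced Contributions, and satisfying Potential are equivalent;
\item[(c)] the Union Shapley value is the only group value that satisfies Singleton-Efficiency and either of these two axioms.
\end{itemize}
\end{maintheorem}

Section~\ref{sec:seq} contains the whole proof, and it invokes no outside theorem.
The main simplification is in part~(a), which becomes a single telescoping sum.
In Sections~\ref{sec:group} and~\ref{sec:syn} we also reprove the characterizations of group and synergy semivalues from~\cite{KS}.
There the method is the usual one of evaluating on unanimity games, and the gain comes from dropping intermediate steps.
Table~\ref{tab:summary} compares the proofs.

\textbf{Related work.}
Potentials were introduced by Hart and Mas-Colell~\cite{HM}, and Balanced Contributions by Myerson~\cite{My}.
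For player values, the equivalence of these properties with path independence goes back to Calvo and Santos~\cite{CS} and Ortmann~\cite{Or}.
Potentials of semivalues are also known; see Dragan~\cite{Dr} and Carreras and Gim\'enez~\cite{CG}.
They offer a route to part~(a) that is shorter than the one in~\cite{KS}.
One first relates the weights on different player sets, through the recurrence $\beta_{n-1}(t)=\beta_n(t)+\beta_n(t+1)$ or through dividends.
One then verifies a potential on all subgames, and finally telescopes.
Our proof needs only the last of these steps, because it uses the weights of a single player set.

The device of making a player null instead of deleting that player is not ours.
It is the subject of B\'eal, Ferri\`eres, R\'emila and Solal~\cite{BFRS}, who revisit Balanced Contributions and the potential in this way and point out the role of the Null Player Out axiom of Derks and Haller~\cite{DH}.
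Abe and Nakada~\cite{AN} study potentials on a fixed player set.
These are the closest earlier ideas.
Our contribution is to apply nullification directly to the defining formula of a semivalue along a whole elimination order.

Kucharczuk and Skibski~\cite{KuS} prove an analogue of part~(b) for group centralities in graphs.
Our step from elimination to Balanced Contributions is the same as theirs.
They return to a potential through an inductive computation with Shapley weights, where we use one substitution.
The choice of the potential is that of~\cite{KS}, and the recursion in part~(c) is that of~\cite{HM}.

\begin{table}[t]
\centering\small
\begin{tabular}{>{\raggedright\arraybackslash}p{3.6cm}>{\raggedright\arraybackslash}p{5.8cm}>{\raggedright\arraybackslash}p{4.1cm}}
\toprule
Result in \cite{KS} & Proof there & Proof here\\
\midrule
Order independence (Props.~1, 2) & conversion to dividends, independence of the new weights from $N$, Balanced Contributions, adjacent swaps & one telescoping sum (Theorem~\ref{thm:order})\\
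\addlinespace
Marginal formula (Appendix~A) & a factorial identity and a change of summation order & the same sum, and Proposition~\ref{prop:div}\\
\addlinespace
Two axiomatizations (Thms.~3, 4) & four implications & a cycle of three (Theorem~\ref{thm:equiv})\\
\addlinespace
Uniqueness (Prop.~6) & two cited characterizations of the Shapley value & one recursion (Theorem~\ref{thm:unique})\\
\midrule
Two classes of semivalues (Thms.~10, 16) & three preparatory propositions, then two proofs & one joint proof (Theorems~\ref{thm:group},~\ref{thm:syn})\\
\addlinespace
Three extensions (Thm.~11) & four lemmas, one of them on dividends of merged games & evaluation on $u_T$ (Theorem~\ref{thm:ext})\\
\bottomrule
\end{tabular}
\caption{Comparison of proofs. The Main Theorem is covered by the upper part. Numbering refers to the version of~\cite{KS} dated June 30, 2026.}
\label{tab:summary}
\end{table}

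\section{Preliminaries}\label{sec:prelim}

A \emph{game} $(N,v)$ consists of a finite set $N$ of $n$ players, taken from an infinite universe, and a function $v:2^N\to\mathbb R$ with $v(\emptyset)=0$.
For $M\subseteq N$, the \emph{subgame} $(M,v)$ is the restriction of $v$ to subsets of $M$.
Player $i$ is a \emph{dummy} if $v(T\cup\{i\})=v(T)+v(\{i\})$ for all $T\subseteq N\setminus\{i\}$, and is \emph{null} if in addition $v(\{i\})=0$.
A null player stays null in every subgame containing that player.

For $P\subseteq N$, \emph{nullifying} $P$ gives the game $(N,v_{-P})$ with
\[
v_{-P}(T)=v(T\setminus P).
\]
All players of $P$ are null in this game, and its subgame on $N\setminus P$ is $(N\setminus P,v)$.

A \emph{(player) value} $\psi$ assigns a number $\psi_i(N,v)$ to each player of each game.
It is a \emph{semivalue}~\cite{DNW,We} if for every $N$ there are weights $\beta_N(1),\dots,\beta_N(n)\ge0$ with $\sum_t\binom{n-1}{t-1}\beta_N(t)=1$ such that\footnote{This is the standard definition, matching the Monotonicity and Dummy Player axioms used in the proofs of~\cite{KS}. The definition displayed there has real weights and a different normalization. Our proof of the Main Theorem uses neither the sign nor the normalization of the weights, so it covers both readings.}
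\begin{equation}\label{eq:semi}
\psi_i(N,v)=\sum_{\emptyset\ne T\subseteq N}\beta_N(|T|)\bigl(v(T)-v(T\setminus\{i\})\bigr).
\end{equation}
The sum is usually restricted to coalitions containing $i$.
The other terms are zero, and we keep them so that the range of summation is the same for all players.
Clearly, a semivalue is linear in $v$ and gives $0$ to null players.

\begin{named}{Null Player Out$^\circ$}
If $j$ is null in $(N,v)$, then $\psi_i(N,v)=\psi_i(N\setminus\{j\},v)$ for all $i\in N\setminus\{j\}$.
\end{named}

A semivalue with this property is \emph{consistent}.

The \emph{Shapley value} $SV_i(N,v)$~\cite{Sh} is the expected marginal contribution of $i$ to the set of its predecessors in a uniformly random order of $N$.
Counting orders shows that it is the semivalue with $\beta_N(t)=(t-1)!\,(n-t)!/n!$.
It is consistent: erasing a null player from the order changes no other marginal contribution and leaves a uniformly random order of the remaining players.
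Its payoffs sum to $v(N)$, since the marginal contributions do so in every order.

For non-empty $T\subseteq N$, the \emph{unanimity game} $u_T$ gives $1$ to supersets of $T$ and $0$ to other coalitions.
The triangular system $v(T)=\sum_{\emptyset\ne R\subseteq T}\Delta_v(R)$ defines the \emph{dividends}~\cite{Ha}.
Thus $v=\sum_T\Delta_v(T)u_T$ is the unique expansion of $v$ in unanimity games, and $\Delta_v(T)$ depends only on the subgame $(T,v)$.
A game is \emph{positive} if no dividend is negative.
Directly from the definitions,
\begin{equation}\label{eq:kill}
(u_T)_{-S}=\begin{cases}u_T&\text{if }S\cap T=\emptyset,\\ 0&\text{otherwise.}\end{cases}
\end{equation}

\subsection{Group Values}

A \emph{group value} $\varphi$ assigns a number $\varphi_S(N,v)$ to each non-empty $S\subseteq N$ in each game.
We put $\varphi_\emptyset(N,v)=0$, also when $N=\emptyset$.

The \emph{sum extension} of a value $\psi$ is $\varphi_S(N,v)=\sum_{i\in S}\psi_i(N,v)$.
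Its \emph{merge extension} (see~\cite{MKF}) is $\varphi_S(N,v)=\psi_{[S]}((N\setminus S)\cup\{[S]\},v_{[S]})$.
Here $[S]$ is a new player, and for $R\subseteq N\setminus S$ we set $v_{[S]}(R)=v(R)$ and $v_{[S]}(R\cup\{[S]\})=v(R\cup S)$.

\section{Sequential Extension to Groups}\label{sec:seq}

Given an order $i_1,\dots,i_s$ of a group $S$, write $P_k=\{i_1,\dots,i_k\}$, so that $P_0=\emptyset$ and $P_s=S$.

\begin{named}{Sequential extension}
A group value $\varphi$ is a sequential extension of a value $\psi$ if, in every game, for every non-empty group $S$ and every order of $S$,
\[
\varphi_S(N,v)=\sum_{k=1}^s\psi_{i_k}(N\setminus P_{k-1},v).
\]
\end{named}

The following theorem gives part~(a) of the Main Theorem, together with a formula and a converse.

\begin{theorem}\label{thm:order}
A semivalue $\psi$ has a sequential extension if and only if it is consistent.
The extension is then unique and equals
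\begin{equation}\label{eq:ext}
\varphi_S(N,v)=\sum_{\emptyset\ne T\subseteq N}\beta_N(|T|)\bigl(v(T)-v(T\setminus S)\bigr).
\end{equation}
\end{theorem}

\begin{proof}
Let $\psi$ be consistent.
Removing the null players $P_{k-1}$ from $(N,v_{-P_{k-1}})$ leaves $(N\setminus P_{k-1},v)$.
So Null Player Out and~\eqref{eq:semi} give
\[
\psi_{i_k}(N\setminus P_{k-1},v)=\psi_{i_k}(N,v_{-P_{k-1}})
=\sum_{\emptyset\ne T\subseteq N}\beta_N(|T|)\bigl(v(T\setminus P_{k-1})-v(T\setminus P_k)\bigr).
\]
The sum over $k$ telescopes to~\eqref{eq:ext}, whatever the order.
This proves existence and uniqueness.

Conversely, if an extension exists, the two orders of a pair $\{i,j\}$ give
\begin{equation}\label{eq:pair}
\psi_i(N,v)+\psi_j(N\setminus\{i\},v)=\psi_j(N,v)+\psi_i(N\setminus\{j\},v).
\end{equation}
If $j$ is null, both terms with $\psi_j$ vanish, and what remains is Null Player Out.
\end{proof}

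Equation~\eqref{eq:pair} is Balanced Contributions for players.
In~\cite{KS} it is the stepping stone to order independence, as it allows any two consecutive players to be swapped.
Here it is merely the case $|S|=2$ of the conclusion.

\subsection{Union Shapley value}

Since the Shapley value is consistent, Theorem~\ref{thm:order} applies to it.

\begin{named}{Union Shapley value}
The Union Shapley value $US$ is the sequential extension of the Shapley value, that is,
\[
US_S(N,v)=\sum_{\emptyset\ne T\subseteq N}\frac{(|T|-1)!\,(n-|T|)!}{n!}\bigl(v(T)-v(T\setminus S)\bigr).
\]
\end{named}

In~\cite{KS} this value is defined through dividends.
The two definitions agree, and no factorial identity is needed to see it.

\begin{proposition}\label{prop:div}
Let $\varphi$ be the sequential extension of a consistent semivalue $\psi$, and let $i\in T\subseteq N$.
Then $\varphi_S(N,u_T)=\psi_i(N,u_T)$ if $S$ meets $T$, and $\varphi_S(N,u_T)=0$ otherwise.
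In particular,
\[
US_S(N,v)=\sum_{T\subseteq N,\;S\cap T\ne\emptyset}\frac{\Delta_v(T)}{|T|}.
\]
\end{proposition}

\begin{proof}
Formula~\eqref{eq:ext} is linear in $v-v_{-S}$ and involves $S$ in no other way.
By~\eqref{eq:kill}, for $v=u_T$ this difference is $0$ if $S$ misses $T$, and is $u_T$ for every $S$ that meets $T$, including $S=\{i\}$.
This proves the first claim.
The second follows by linearity, because $SV_i(N,u_T)$ is the probability $1/|T|$ that $i$ comes last among the players of $T$.
\end{proof}

\begin{example}
The game of Example~\ref{ex:glove} is $v=u_{\{1,2\}}+u_{\{1,3\}}-u_{\{1,2,3\}}$.
The group $\{1,2\}$ meets all three coalitions, so $US_{\{1,2\}}(N,v)=\frac12+\frac12-\frac13=\frac23$, as found there.
\hfill$\lrcorner$
\end{example}

\subsection{Two Axiomatizations}

Parts~(b) and~(c) concern arbitrary group values, which need not be linear or symmetric.
The axioms below are required to hold in every game $(N,v)$.

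\begin{named}{Potential}
There is a real function $f$ on games, with $f(\emptyset,v)=0$, such that $\varphi_S(N,v)=f(N,v)-f(N\setminus S,v)$ for all $S\subseteq N$.
\end{named}

\begin{named}{Balanced Contributions}
For all $S,T\subseteq N$,
\[
\varphi_S(N,v)-\varphi_{S\setminus T}(N\setminus T,v)=\varphi_T(N,v)-\varphi_{T\setminus S}(N\setminus S,v).
\]
\end{named}

\begin{theorem}\label{thm:equiv}
For a group value $\varphi$, the following are equivalent: (i) it is a sequential extension; (ii) it satisfies Balanced Contributions; (iii) it satisfies Potential.
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii).
Eliminate $S\cup T$ once with the players of $S$ first and once with those of $T$ first:
\[
\varphi_S(N,v)+\varphi_{T\setminus S}(N\setminus S,v)=\varphi_{S\cup T}(N,v)=\varphi_T(N,v)+\varphi_{S\setminus T}(N\setminus T,v).
\]

(ii)$\Rightarrow$(iii).
For $T=N$ the axiom reads $\varphi_S(N,v)=\varphi_N(N,v)-\varphi_{N\setminus S}(N\setminus S,v)$.
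This is Potential with $f(N,v)=\varphi_N(N,v)$.

(iii)$\Rightarrow$(i).
Put $\psi_i=\varphi_{\{i\}}$.
Then $\psi_{i_k}(N\setminus P_{k-1},v)=f(N\setminus P_{k-1},v)-f(N\setminus P_k,v)$, and these terms add up to $\varphi_S(N,v)$.
\end{proof}

\begin{named}{Singleton-Efficiency}
$\sum_{i\in N}\varphi_{\{i\}}(N,v)=v(N)$.
\end{named}

\begin{theorem}\label{thm:unique}
$US$ is the only group value satisfying Singleton-Efficiency and Potential, and the only one satisfying Singleton-Efficiency and Balanced Contributions.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:equiv}, the two claims are equivalent and $US$ satisfies Potential.
It satisfies Singleton-Efficiency because $US_{\{i\}}=SV_i$.
For any group value with a potential $f$, Singleton-Efficiency says that
\[
|N|\,f(N,v)=v(N)+\sum_{i\in N}f(N\setminus\{i\},v).
\]
Starting from $f(\emptyset,v)=0$, this determines $f$, and hence the group value.
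\end{proof}

This completes the proof of the Main Theorem.

\section{Group semivalues}\label{sec:group}

We now turn to the classes of group values introduced in~\cite{KS}.
The proofs for this section and the next are in Appendix~\ref{app}.
As before, each axiom applies to all games.

\begin{named}{Linearity}
For fixed $S\subseteq N$, the map $v\mapsto\varphi_S(N,v)$ is linear.
\end{named}
\begin{named}{Symmetry}
$\varphi_{\pi(S)}(N,\pi v)=\varphi_S(N,v)$ for all $S\subseteq N$ and all permutations $\pi$ of $N$, where $(\pi v)(\pi(T))=v(T)$.
\end{named}
\begin{named}{Dummy Player}
If $i$ is a dummy, then $\varphi_{S\cup\{i\}}(N,v)=\varphi_S(N,v)+v(\{i\})$ for all $S\subseteq N\setminus\{i\}$, including $S=\emptyset$.
\end{named}
\begin{named}{Weak Monotonicity}
In a positive game, no group has a negative value.
\end{named}
\begin{named}{Null Player Out}
If $i$ is null, then $\varphi_S(N,v)=\varphi_S(N\setminus\{i\},v)$ for all $S\subseteq N\setminus\{i\}$.
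\end{named}

Call a family of numbers $(p^q_t)_{1\le q\le t}$ \emph{admissible} if it is non-negative and $p^1_1=1$.

\begin{named}{Group (weak consistent) semivalues}
These are the group values given, for a single admissible family and all games, by
\begin{equation}\label{eq:group}
\varphi_S(N,v)=\sum_{T\subseteq N,\;S\cap T\ne\emptyset}p^{|S\cap T|}_{|T|}\Delta_v(T).
\end{equation}
\end{named}

\begin{theorem}[{\cite[Theorem~10]{KS}}]\label{thm:group}
Group semivalues are exactly the group values satisfying Linearity, Symmetry, Dummy Player, Weak Monotonicity and Null Player Out.
\end{theorem}

\begin{theorem}[{\cite[Theorem~11]{KS}}]\label{thm:ext}
Let $\psi$ be a consistent semivalue.
For $i\in T\subseteq N$, the number $p_t=\psi_i(N,u_T)$ depends only on $t=|T|$.
The sum, merge and sequential extensions of $\psi$ exist and are unique.
They are the group semivalues with weights $p^q_t=q\,p_t$, $p^q_t=p_{t-q+1}$ and $p^q_t=p_t$, respectively.
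\end{theorem}

\subsection{Axiomatizations of group values}

Two further axioms refer only to the games $(N,u_N)$.

\begin{named}{Group Equality}
For each $N$, the number $\varphi_S(N,u_N)$ is the same for all non-empty $S\subseteq N$.
\end{named}
\begin{named}{Group Proportionality}
For each $N$, the ratio $\varphi_S(N,u_N)/|S|$ is the same for all non-empty $S\subseteq N$.
\end{named}

\begin{theorem}[{\cite[Theorems~14 and~15]{KS}}]\label{thm:axgroup}
Among group values satisfying Singleton-Efficiency and the axioms of Theorem~\ref{thm:group}, Group Equality characterizes $US$, and Group Proportionality characterizes the sum extension of the Shapley value.
\end{theorem}

\section{Synergy semivalues}\label{sec:syn}

The second class is obtained by exchanging Dummy Player for an axiom of Grabisch and Roubens~\cite{GR}.

\begin{named}{Dummifying Player}
If $i$ is a dummy, then $\varphi_{\{i\}}(N,v)=v(\{i\})$, and $\varphi_S(N,v)=0$ for every larger group $S$ containing $i$.
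\end{named}

\begin{named}{Synergy semivalues}
These are the group values given, for a single admissible family, all games and all non-empty $S$, by
\begin{equation}\label{eq:syn}
\varphi_S(N,v)=\sum_{T:\,S\subseteq T\subseteq N}p^{|S|}_{|T|}\Delta_v(T).
\end{equation}
The one with $p^q_t=1/t$ is the Intersection Shapley value $IS$.
\end{named}

\begin{theorem}[{\cite[Theorem~16]{KS}}]\label{thm:syn}
Synergy semivalues are exactly the group values satisfying Linearity, Symmetry, Dummifying Player, Weak Monotonicity and Null Player Out.
\end{theorem}

\begin{proposition}[{\cite[Propositions~17 and~18]{KS}}]\label{prop:axsyn}
Among group values satisfying Singleton-Efficiency and the axioms of Theorem~\ref{thm:syn}, Group Equality characterizes $IS$, and Group Proportionality characterizes the value $|S|\cdot IS_S$.
\end{proposition}

\section{Conclusions}

For a consistent semivalue, eliminating a player has the same effect on the others as making that player null.
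Once the player set is fixed in this way, order independence is a telescoping sum, and the formula for the group value is what is left of the sum.

The proof of Theorem~\ref{thm:order} uses only Null Player Out and the fact that the weight of a coalition is the same for all its members.
It therefore holds verbatim for arbitrary real weights $\beta_N(T)$ that depend on the coalition itself and not only on its size.

\appendix

\section{Omitted Proofs}\label{app}

\subsection*{Proof of Theorems~\ref{thm:group} and~\ref{thm:syn}}

\begin{proof}
\emph{The axioms imply the formulas.}
The players outside $T$ are null in $u_T$.
So for $\emptyset\ne Q\subseteq T\subseteq N$, Null Player Out shows that $\varphi_Q(N,u_T)$ does not depend on $N$.
Two pairs $Q\subseteq T$ and $Q'\subseteq T'$ with the same sizes are related by a permutation of $T\cup T'$.
By Symmetry, we may therefore write $\varphi_Q(N,u_T)=p^{|Q|}_{|T|}$.
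Weak Monotonicity gives $p^q_t\ge0$, and either dummy axiom applied to $u_{\{i\}}$ gives $p^1_1=1$.

Now let $S$ be any group.
The members of $S\setminus T$ are null in $u_T$.
Under Dummy Player they can be dropped from $S$, so $\varphi_S(N,u_T)=\varphi_{S\cap T}(N,u_T)$.
Under Dummifying Player, the presence of one of them forces $\varphi_S(N,u_T)=0$.
Linearity yields~\eqref{eq:group} in the first case and~\eqref{eq:syn} in the second.

\emph{The formulas imply the axioms.}
Linearity, Symmetry and Weak Monotonicity are immediate, as dividends are linear in $v$ and commute with relabeling.
If $i$ is a dummy, then by~\eqref{eq:kill}
\[
v=v(\{i\})\,u_{\{i\}}+v_{-\{i\}}=v(\{i\})\,u_{\{i\}}+\sum_{T\not\ni i}\Delta_v(T)\,u_T .
\]
Thus every coalition containing $i$ has dividend zero, except that $\Delta_v(\{i\})=v(\{i\})$.
In~\eqref{eq:group}, adding $i$ to $S$ therefore only adds the term $v(\{i\})$, which is Dummy Player.
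In~\eqref{eq:syn} with $i\in S$, the sum is $v(\{i\})$ if $S=\{i\}$ and $0$ otherwise, which is Dummifying Player.
If $i$ is null, all terms with $i\in T$ vanish in both formulas, which gives Null Player Out.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:ext}}

\begin{proof}
For $i\in T$, formula~\eqref{eq:semi} gives $\psi_i(N,u_T)=\sum_{R:\,T\subseteq R\subseteq N}\beta_N(|R|)\ge0$.
For fixed $N$ this depends only on $|T|$, and by consistency it does not depend on $N$.
So $p_t$ is well defined and non-negative, and $p_1=\beta_{\{i\}}(1)=1$.
In particular, the three families of weights are admissible.

The sum and merge extensions are defined by explicit formulas, and the sequential extension exists and is unique by Theorem~\ref{thm:order}.
All three are linear in $v$, so it suffices to evaluate them on $u_T$.
Put $t=|T|$ and $q=|S\cap T|$.
If $q=0$, all three give $0$, since the members of $S$ and the merged player are null.
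If $q\ge1$, then:
\begin{itemize}
\item the sum extension gives $q\,p_t$;
\item merging $S$ turns $u_T$ into the unanimity game of $(T\setminus S)\cup\{[S]\}$, so the merge extension gives $p_{t-q+1}$;
\item the sequential extension gives $p_t$, by Proposition~\ref{prop:div}.\qedhere
\end{itemize}
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:axgroup} and Proposition~\ref{prop:axsyn}}

\begin{proof}
By Theorems~\ref{thm:group} and~\ref{thm:syn}, we need only translate the additional axioms into conditions on the weights.
In both classes,
\[
\varphi_S(N,u_N)=p^{|S|}_{|N|}
\qquad\text{and}\qquad
\sum_{i\in N}\varphi_{\{i\}}(N,v)=\sum_{\emptyset\ne T\subseteq N}|T|\,p^1_{|T|}\Delta_v(T).
\]
Since the dividends sum to $v(N)$, Singleton-Efficiency holds if and only if $p^1_t=1/t$ for all $t$; for necessity, take $v=u_N$.
Group Equality is equivalent to $p^q_t=p^1_t$, and Group Proportionality to $p^q_t=q\,p^1_t$.
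The two pairs of axioms thus single out the weights $1/t$ and $q/t$.
In~\eqref{eq:group} these give $US$ and the sum extension of the Shapley value, by Theorem~\ref{thm:ext}.
In~\eqref{eq:syn} they give $IS_S$ and $|S|\cdot IS_S$.
\end{proof}

\end{document}
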